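\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Exact Rates and Optimal Complexity for GAN Inversion-based\\ Reverse Engineering of Deceptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Thaker, Giampouras and Vidal recover a clean signal and an adversarial attack by running gradient descent on a nonconvex GAN inversion loss. They assume that the curvature lies in $[-\epsilon,\rho]$ and that an error bound with constant $\mu$ holds along the trajectory, and they prove linear convergence when $\mu^2\gtrsim\rho\epsilon$. We find the best rate that these two assumptions allow. With no restriction on $\epsilon$, we determine the exact worst-case linear rate for every step size in $[1/\rho,2/\rho)$, a range which we show that shorter steps cannot improve on. The rate is a root of an explicit quadratic. In the regime of the earlier theorem, a factor of at best $1-\mu^2/\rho^2$ becomes $1-\sqrt2\,\mu/\rho+O(\mu^2/\rho^2)$ already at step size $1/\rho$. We then show that, for $\epsilon\le\rho$ and $\rho\ge160\mu$, the optimal number of gradient evaluations for relative error $\delta$ is $\Theta\big(\sqrt\rho\,(\epsilon+\mu)^{3/2}\mu^{-2}\log(1/\delta)\big)$. The upper bound covers the block-sparse regularized problem. The lower bound holds for randomized algorithms, even when the error bound is global.
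\end{abstract}

\section{Introduction}

Reverse engineering of deceptions (RED) is the task of recovering, from an attacked input $x'$, both the clean signal and the type of attack. Thaker, Giampouras and Vidal \cite{TGV} model the signal as the output $G(z)$ of a pretrained generator. They model the attack as a block-sparse combination $D_ac_a$ of dictionary atoms. They then minimize
\[
f(w)=\|x'-G(z)-D_ac_a\|^2,\qquad w=(z,c_a),
\]
with or without a regularizer on $c_a$.

Their main result \cite[Theorem 3]{TGV} concerns gradient descent on $f$ with step size $\eta$. Suppose that the Hessian has eigenvalues in $[-\epsilon,\rho]$, and that the iterates obey the \emph{local error bound} $\|\nabla f(w^k)\|\ge\mu\|w^k-w^*\|$. The step size must lie in an interval which is empty unless $9\mu^2>32\rho\epsilon$. Each step then multiplies $\|w^k-w^*\|^2$ by at most
\begin{equation}\label{eq:old}
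1-\eta^2\mu^2(3-2\eta\rho)+4\eta\epsilon ,
\end{equation}
a number that is never below $1-\mu^2/\rho^2$.

\textbf{Challenges.} The condition on $\epsilon$ confines this result to losses that are very nearly convex. One can remove it by passing to a Polyak--{\L}ojasiewicz (PL) inequality \cite{KNS,LDZ}. That conversion loses information, and it does not give the right answer even when combined with the exact PL rates of \cite{CK}. This raises a first question.
\begin{center}
\fbox{\parbox{0.9\linewidth}{\emph{What is the true rate of the RED algorithm as a function of $\rho,\epsilon,\mu$ and $\eta$?}}}
\end{center}
The answer deteriorates as the negative curvature grows, which raises a second.
\begin{center}
\fbox{\parbox{0.9\linewidth}{\emph{How fast can any first-order algorithm be under the same assumptions?}}}
\end{center}

\textbf{Contributions.}
\begin{itemize}
\item \emph{The exact rate.} We prove linear convergence for all $\epsilon\ge0$ and $\eta\in(0,2/\rho)$, allowing non-unique minimizers (Theorem~\ref{thm:rate}). For $\eta\ge1/\rho$ the rate cannot be improved for any values of the parameters (Theorem~\ref{thm:tight}). Shorter steps are never better than $1/\rho$ (Corollary~\ref{cor:simple}).
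\item \emph{A faster algorithm, with regularization.} An accelerated proximal scheme reaches relative error $\delta$ with $O(\sqrt\rho\,(\epsilon+\mu)^{3/2}\mu^{-2}\log(1/\delta))$ gradients (Theorem~\ref{thm:acc}).
\item \emph{A matching lower bound.} No randomized algorithm improves this count by more than a constant factor (Theorem~\ref{thm:lower}).
\end{itemize}

\section{Related Work}

\textbf{Error Bounds and PL Inequalities.} Linear convergence under error bounds goes back at least to Luo and Tseng \cite{LT}. At a point where the error bound holds, so does the PL inequality $\|\nabla f\|^2\ge2\mu_P(f-f^*)$, with $\mu_P=\mu^2/\rho$ \cite{KNS} or $\mu_P=\mu^2/(2\mu+\epsilon)$ \cite{LDZ}. Thus linear convergence without a restriction on $\epsilon$ is known, and what is new here is the exact rate. Rates under PL were sharpened in \cite{AKZ}. Cortild and Ketels \cite{CK} recently proved the exact factor $(1-\mu_P/\rho)^2$ at $\eta=1/\rho$ under a global PL inequality. A different one-point class is solved exactly in \cite{GIGM}.

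\textbf{Worst-Case Analysis of Gradient Descent.} We use the interpolation inequalities of Taylor, Hendrickx and Glineur \cite{THG}, in the weakly convex form of Rotaru, Glineur and Patrinos \cite{RGP}. The latter authors study sublinear rates, and the descent estimate behind \eqref{eq:descent} is the one that governs their long-step regime. Our extremal trajectories are built from a spectral measure on a circle, an approach suggested by the frequency-domain analysis of \cite{LRP}.

\textbf{Oracle Complexity.} Accelerating proximal subproblems of a weakly convex function is a standard technique \cite{CDHSa,LOZ}. Our upper bound is a short application of it, with the inner solver of \cite{LPR}. The new part of the complexity result is the lower bound. Yue, Fang and Lin \cite{YFL} proved the bound $\Omega((\rho/\mu_P)\log(1/\delta))$ for deterministic methods on PL functions; see also \cite{MKT}. A PL inequality only guarantees an error bound with $\mu=\mu_P$, so their theorem gives the order $\rho/\mu$ in our setting. We obtain $(\rho/\mu)^2$ when $\epsilon=\rho$. Our instance draws on the tridiagonal quadratic of Nesterov \cite{Nes}, the nonconvex chains of \cite{CDHSb,YFL}, and the flattening and random rotation of Woodworth and Srebro \cite{WS}. The additional ingredient is a Green's function estimate that gives a global error bound of the right order.

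\section{Problem Formulation}

Following \cite{TGV}, we consider
\[
\min_w\ \cL(w)=f(w)+\lambda h(c_a),
\]
where $\lambda\ge0$ and $h$ is a finite convex function, such as the $\ell_1/\ell_2$ norm. GAN inversion is the case without $c_a$. Norms are Euclidean. Our proofs use $f$ only through the assumptions stated below.

Let $S$ be a nonempty closed set of global minimizers of $\cL$, and put $r(w)=\operatorname{dist}(w,S)$. The setting of \cite{TGV} is $S=\{w^*\}$. Larger sets are useful because a redundant dictionary makes the minimizer of $f$ non-unique.

\begin{assumption}[Curvature]\label{as:curv}
The function $f$ is differentiable, and $f+\frac\epsilon2\|\cdot\|^2$ and $\frac\rho2\|\cdot\|^2-f$ are convex, where $\epsilon\ge0$ and $\rho>0$.
\end{assumption}

For twice differentiable $f$ this means $-\epsilon I\preceq\nabla^2f\preceq\rho I$. The algorithm of \cite{TGV} evaluates both partial gradients at the current point, so for $\lambda=0$ it is
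\begin{equation}\label{eq:gd}
w^{k+1}=w^k-\eta\nabla f(w^k).
\end{equation}

\section{Main Results: Sharp Guarantees for RED}

\subsection{The Problem without Regularization}\label{sec:unreg}

Let $\lambda=0$ and $f^*=\min f$.

\begin{assumption}[Local Error Bound]\label{as:eb}
The iterates satisfy $\|\nabla f(w^k)\|\ge\mu\,r(w^k)$ for all $k\ge0$, where $0<\mu\le\rho$.
\end{assumption}

The requirement $\mu\le\rho$ costs nothing, because the upper curvature bound gives
\begin{equation}\label{eq:basic}
\|\nabla f(w)\|^2\le2\rho\,(f(w)-f^*)\le\rho^2r(w)^2 .
\end{equation}
For $\eta\in(0,2/\rho)$ put
\[
a=1+\eta\epsilon,\qquad b=\eta\rho-1,\qquad m=\eta\mu .
\]
Define $\tau(a,b,m)$ as the solution $\tau\in[b^2,1)$ of
\begin{equation}\label{eq:tau}
(1+b)(1-\tau)=m^2\left[1-b+\frac{2a(\tau-b^2)}{(a-b)(a-\tau)}\right].
\end{equation}
On this interval the left side decreases from $(1+b)^2(1-b)$ to $0$, and the right side increases from $m^2(1-b)$. Since $m\le1+b$, the solution exists, is unique, and is continuous in the parameters. It equals $b^2$ exactly when $\mu=\rho$.

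\begin{theorem}[Rate]\label{thm:rate}
Let Assumptions~\ref{as:curv} and~\ref{as:eb} hold, let $\eta\in[1/\rho,2/\rho)$, and put $\tau=\tau(a,b,m)$. Define
\[
V(w)=\eta(f(w)-f^*)+\frac{\eta^2\|\nabla f(w)\|^2}{2(a-b)}+\gamma\,r(w)^2,\qquad \gamma=\frac{(1+b)(1-\tau)}{2(a+b)} .
\]
Then the iterates \eqref{eq:gd} satisfy $V(w^{k+1})\le\tau V(w^k)$ for every $k$, and
\[
r(w^k)^2\le\left(1+\frac{(a+1)(a+b)}{(a-b)(1-\tau)}\right)\tau^k\,r(w^0)^2 .
\]
For $\eta\in(0,1/\rho)$ the same statements hold with $b$ replaced by $0$.
\end{theorem}

By \eqref{eq:basic} the step lengths decay geometrically, so the iterates converge to a point of $S$. The quantity that contracts at each step is $V$, whereas in \cite{TGV} it is the distance. This change is the source of the faster rate. The prefactor adds only a logarithmic term to $\log(1/\delta)$ in the iteration count.

\begin{theorem}[Exactness]\label{thm:tight}
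Let $\epsilon\ge0$, $0<\mu\le\rho$, $\eta\in(0,2/\rho)$ and $\tau_0<\tau(a,b,m)$. There are a function $f$ on a finite-dimensional space with a unique minimizer $w^*$, a point $w^0\ne w^*$, and a number $t>\tau_0$ such that Assumptions~\ref{as:curv} and~\ref{as:eb} hold and
\[
\|w^k-w^*\|^2=t^k\|w^0-w^*\|^2\qquad\text{for all }k\ge0 .
\]
\end{theorem}

Hence $\tau(a,b,m)$ is the exact worst-case rate for every $\eta\in[1/\rho,2/\rho)$. For $\eta<1/\rho$ we only place the worst-case rate between $\tau(a,b,m)$ and $\tau(a,0,m)$. Part (ii) below shows that this gap does not affect the best achievable rate.

\begin{corollary}\label{cor:simple}
(i) For $\eta\le1/\rho$, the rate in Theorem~\ref{thm:rate} is $1-s$, where $s$ is the positive root of
\[
s(s+\eta\epsilon)=\eta^2\mu^2(2+\eta\epsilon-s).
\]
It satisfies $s\ge\eta\mu^2/\max\{\mu,\epsilon\}$.

(ii) No step size below $1/\rho$ has a smaller worst-case rate than $\eta=1/\rho$.
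\end{corollary}

The functions in Theorem~\ref{thm:tight} have Lipschitz gradients but need not be twice differentiable. Mollification preserves Assumption~\ref{as:curv}, and it moves the minimizers and any fixed number of iterates and gradients arbitrarily little. So extra smoothness does not help over a prescribed horizon, although a fixed $C^2$ loss may have a better eventual rate \cite{RB}.

\subsection{The Regularized Problem and Acceleration}\label{sec:reg}

Now let $\lambda\ge0$, $\epsilon\le\rho$ and $0<\mu\le\rho$, and put $\ell=\epsilon+\mu$. We use the following published result as a subroutine.

\begin{lemma}[FISTA followed by FISTA-G \cite{LPR}]\label{lem:inner}
There is an absolute constant $C_0$ with the following property. Let $\Psi$ be the sum of a convex function with $M$-Lipschitz gradient and a closed proper convex function, and let $\hat u$ minimize $\Psi$. Starting from $u^0$, $O(K)$ gradient and proximal evaluations produce a point $u$ and a vector $e\in\partial\Psi(u)$ with $\|e\|\le C_0M\|u^0-\hat u\|/K^2$.
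\end{lemma}

\begin{center}
\fbox{\parbox{0.93\linewidth}{
\textbf{Accelerated RED algorithm.} Set $K=\lceil\sqrt{20C_0\rho/\ell}\,\rceil$ and $T=\lceil24\ell^2/\mu^2\rceil\,\lceil\log_2(1/\delta)\rceil$.

For $t=0,\dots,T-1$:
\begin{enumerate}
\item Apply Lemma~\ref{lem:inner} to $\Psi_t=\cL+\ell\|\cdot-w^t\|^2$ from $w^t$, obtaining $w^{t+1}$ and $e^{t+1}$.
\item Set $v^{t+1}=e^{t+1}-2\ell(w^{t+1}-w^t)$, which lies in $\partial\cL(w^{t+1})$.
\end{enumerate}
Return the iterate $\bar w$ among $w^1,\dots,w^T$ with the smallest $\|v^t\|$.}}
\end{center}

\begin{theorem}[Upper complexity bound]\label{thm:acc}
Let Assumption~\ref{as:curv} hold, let $\delta\in(0,1/2]$, and suppose that $\|v^t\|\ge\mu\,r(w^t)$ for $1\le t\le T$. Then $r(\bar w)\le\delta\,r(w^0)$. The number of gradient and proximal evaluations is
\[
O\!\left(\frac{\sqrt\rho\,(\epsilon+\mu)^{3/2}}{\mu^2}\log\frac1\delta\right).
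\]
\end{theorem}

When $\lambda=0$ we have $v^t=\nabla f(w^t)$, and the hypothesis is Assumption~\ref{as:eb} at the outer iterates.

\section{Optimality among First-Order Methods}

A randomized first-order algorithm chooses query points adaptively, receives $f$ and $\nabla f$ at each of them, and finally outputs an arbitrary point. It may know $\rho,\epsilon,\mu$ and $\delta$.

\begin{theorem}[Lower complexity bound]\label{thm:lower}
There is an absolute constant $c_0>0$ such that the following holds. Let $0\le\epsilon\le\rho$, $0<160\mu\le\rho$, $\delta\in(0,1/2]$ and
\[
N\le c_0\,\frac{\sqrt\rho\,(\epsilon+\mu)^{3/2}}{\mu^2}\log\frac1\delta .
\]
In sufficiently high dimension, for every randomized first-order algorithm with starting point $w^0=0$ and $N$ queries, there is a $C^\infty$ function $f$ with a unique minimizer $w^*$ such that
\[
-\epsilon I\preceq\nabla^2f(w)\preceq\rho I,\qquad\|\nabla f(w)\|\ge\mu\|w-w^*\|\qquad\text{for all }w,
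\]
and the output $\bar w$ satisfies $\|\bar w-w^*\|>\delta\|w^0-w^*\|$ with probability at least $1/2$.
\end{theorem}

Theorems~\ref{thm:tight} and~\ref{thm:lower} concern the class of losses defined by the curvature and error bound assumptions. They do not exclude faster methods that exploit the architecture of a particular generator.

\subsection{Comparison to Existing Approaches}

The table lists convergence factors in the regime $9\mu^2>32\rho\epsilon$ of \cite{TGV}, to leading order as $\mu/\rho\to0$.

\begin{center}
\begin{tabular}{llll}
\toprule
Analysis & Error bound assumed & Step size & Factor\\
\midrule
\cite{TGV} & at the iterates & best admissible & at least $1-\mu^2/\rho^2$\\
\cite{LDZ} with \cite{KNS} & at the iterates & $1/\rho$ & $1-\mu/(2\rho)$\\
\cite{LDZ} with \cite{CK} & everywhere & $1/\rho$ & $1-\mu/\rho$\\
Theorems~\ref{thm:rate} and~\ref{thm:tight} & at the iterates & $x/\rho$, fixed $x\in[1,2)$ & $1-\sqrt2\,x\mu/\rho$ (exact)\\
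\bottomrule
\end{tabular}
\end{center}

In this regime, the bound \eqref{eq:old} needs at least order $(\rho/\mu)^2$ gradients to halve the error, while Theorem~\ref{thm:acc} needs order $\sqrt{\rho/\mu}$. That cost persists for all $\epsilon\le\mu$. Beyond this point the optimal cost grows like $\epsilon^{3/2}$, and it reaches order $(\rho/\mu)^2$ at $\epsilon=\rho$.

\section{Conclusion}

Under the curvature and error bound assumptions of \cite{TGV}, we have determined the best linear rate of their algorithm and the optimal complexity of first-order methods. The exact rate for steps shorter than $1/\rho$ remains open, as does the exact rate of the proximal iteration. Like \cite{TGV}, we assume the error bound and do not derive it for trained generators.

\appendix
\section{Proofs for Theoretical Results}

\subsection{Proof of Theorem~\ref{thm:rate}: The Rate}

In this subsection and the next, we replace $f$ by $\eta(f-f^*)$. Thus $\eta=1$, $f^*=0$, $\epsilon=a-1$, $\rho=1+b$ and $\mu=m$. Put $\Lambda=\rho+\epsilon=a+b$.

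Consider triples $(w_i,g_i,f_i)$ of two vectors and a number, including $(w_*,g_*,f_*)=(0,0,0)$. Define $p_i=g_i+\epsilon w_i$ and
\begin{equation}\label{eq:Q}
Q_{ij}=f_i-f_j-\ip{g_j}{w_i-w_j}+\frac\epsilon2\|w_i-w_j\|^2-\frac{\|p_i-p_j\|^2}{2\Lambda}.
\end{equation}
If the triples are points, gradients and values of a function satisfying Assumption~\ref{as:curv}, then $Q_{ij}\ge0$. This is the standard inequality \cite[Theorem 2.1.5]{Nes} for the convex, $\Lambda$-smooth function $f+\frac\epsilon2\|\cdot\|^2$.

Both the rate and its exactness rest on the following identity.

\begin{lemma}\label{lem:id}
Let $|b|<1$ and $\tau=\tau(a,b,m)$, and let $\gamma$ be as in Theorem~\ref{thm:rate}. For arbitrary triples with $w_1=w_0-g_0$, put $V_i=f_i+\frac{\|g_i\|^2}{2(a-b)}+\gamma\|w_i\|^2$. Then
\[
\tau V_0-V_1=\frac{aQ_{01}+bQ_{10}}{a-b}+(1-\tau)Q_{*0}+\gamma(a-\tau)\left(\frac{\|g_0\|^2}{m^2}-\|w_0\|^2\right).
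\]
\end{lemma}

\begin{proof}
We have $p_0-p_1=ag_0-g_1$. In $aQ_{01}+bQ_{10}$ the terms in $\ip{g_0}{g_1}$ cancel, leaving
\begin{equation}\label{eq:descent}
aQ_{01}+bQ_{10}=(a-b)(f_0-f_1)-\tfrac12\|g_1\|^2-\tfrac12(a-b-ab)\|g_0\|^2 .
\end{equation}
Using $2\ip{g_0}{w_0}=\|w_0\|^2+\|g_0\|^2-\|w_1\|^2$, we also get
\[
Q_{*0}=-f_0+\frac{2\rho\ip{g_0}{w_0}+\epsilon\rho\|w_0\|^2-\|g_0\|^2}{2\Lambda}
=-f_0+\frac{\rho(a\|w_0\|^2-\|w_1\|^2)+b\|g_0\|^2}{2\Lambda}.
\]
Since $\gamma=\rho(1-\tau)/(2\Lambda)$, these combine to
\[
\frac{aQ_{01}+bQ_{10}}{a-b}+(1-\tau)Q_{*0}=\tau V_0-V_1+\gamma(a-\tau)\|w_0\|^2-\kappa\|g_0\|^2,
\]
where
\[
\kappa=\frac{a-b-ab+\tau}{2(a-b)}-\frac{b(1-\tau)}{2\Lambda}
=\frac1{2\Lambda}\left[(1-b)(a-\tau)+\frac{2a(\tau-b^2)}{a-b}\right].
\]
Multiplying \eqref{eq:tau} by $(a-\tau)/(2\Lambda)$ gives $m^2\kappa=\gamma(a-\tau)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
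Let $b\ge0$ and fix $k$. Move the origin to a point of $S$ nearest to $w^k$, and apply Lemma~\ref{lem:id} to the triples at $w^k$ and $w^{k+1}$. Every term on the right is nonnegative, the last one by Assumption~\ref{as:eb}. Hence
\[
V(w^{k+1})\le V_1\le\tau V_0=\tau V(w^k).
\]
Moreover $V\ge\gamma r^2$, and \eqref{eq:basic} gives $V\le\big(\gamma+\frac{(1+b)(a+1)}{2(a-b)}\big)r^2$. The distance bound follows.

If the step size is below $1/\rho$, then Assumption~\ref{as:curv} also holds with $1/\eta$ in place of $\rho$. This is the case $b=0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:tight}: Exactness}

If $\mu=\rho$, take $f(w)=\rho w^2/2$ on $\R$, whose rate is $b^2$. From now on let $\mu<\rho$.

For triples as above, set
\[
y_i=w_i-\frac{p_i}\Lambda,\qquad \varphi_i=f_i+\frac\epsilon2\|w_i\|^2-\frac{\|p_i\|^2}{2\Lambda}.
\]
Expanding the squares gives two identities:
\begin{align}
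Q_{ij}&=\varphi_i-\varphi_j-\ip{p_j}{y_i-y_j},\label{eq:Qphi}\\
\varphi_i-\frac{\epsilon\Lambda}{2\rho}\|y_i\|^2&=f_i-\frac{\|g_i\|^2}{2\rho}.\label{eq:phif}
\end{align}

Choose $\tilde\rho\in(\mu,\rho)$ so close to $\rho$ that $t=\tau(a,\tilde b,m)>\tau_0$, where $\tilde b=\tilde\rho-1$. A tilde marks quantities computed with $\tilde\rho$ in place of $\rho$. Put $q=\sqrt t$, so that $|\tilde b|<q<1$.

\paragraph{Step 1: a trajectory in Hilbert space.}
Let $\nu$ be the probability measure on the circle $\{\xi\in\mathbb C:|\xi|=q\}$ whose density with respect to normalized arc length is
\[
C\,\big|(1-\xi)(a-\xi)(\xi+\tilde b)\big|^{-2}.
\]
Regard the complex space $L^2(\nu)$ as a real Hilbert space with $\ip uv=\operatorname{Re}\int\bar uv\,d\nu$. For $k\in\mathbb Z$ let
\begin{equation}\label{eq:data}
w_k=\xi^k,\qquad g_k=(1-\xi)\xi^k,\qquad f_k=t^kf_0,
\end{equation}
with $f_0$ chosen below. Then $w_{k+1}=w_k-g_k$, $\|w_k\|^2=t^k$, $p_k=(a-\xi)\xi^k$ and $\tilde y_k=(\xi+\tilde b)\xi^k/\tilde\Lambda$.

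Multiplication by $\xi$ scales inner products by $t$. Together with \eqref{eq:Qphi}, this gives
\begin{equation}\label{eq:shift}
Q_{ij}=t^jQ_{i-j,0},\qquad Q_{*j}=t^jQ_{*0},\qquad Q_{n0}=t^n\varphi_0-\ip{p_0}{y_n}+Q_{*0}.
\end{equation}
These relations hold with or without tildes, and for any probability measure on the circle.

Substituting $\bar\xi=t/\xi$, we obtain
\[
\tilde\Lambda\ip{p_0}{\tilde y_n}=\frac C{2\pi i}\oint_{|\xi|=q}\frac{\xi^{n+1}\,d\xi}{(1-\xi)(a-\xi)(\xi-t)(t+\tilde b\xi)} .
\]
The pole at $t$ contributes $Ct^n/[(1-t)(a-t)\tilde\rho]$. For $n\ge-1$ there is no other pole inside the circle. For $n\le-2$, the pole at $0$ contributes $-C$ times a Taylor coefficient of
\[
\frac1{(1-\xi)(a-\xi)}\cdot\frac1{(t-\xi)(t+\tilde b\xi)} .
\]
Both factors have nonnegative Taylor coefficients; those of the second are $t^{-j-2}\sum_{l=0}^j(-\tilde b)^l$. Therefore
\[
\ip{p_0}{\tilde y_n}\le t^n\ip{p_0}{\tilde y_0}\quad\text{for all }n\in\mathbb Z,\qquad\text{with equality for }n\ge-1 .
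\]

Choose $f_0$ so that $\tilde\varphi_0=\ip{p_0}{\tilde y_0}$, that is, $\tilde Q_{*0}=0$. By \eqref{eq:shift}, all $\tilde Q_{ij}$ with $i,j\in\mathbb Z$ are nonnegative, and $\tilde Q_{01}=\tilde Q_{10}=0$. We also have $\tilde V_1=t\tilde V_0$. Lemma~\ref{lem:id}, applied with $\tilde b$, now forces
\begin{equation}\label{eq:ebeq}
\|g_0\|=m\|w_0\| .
\end{equation}

A second residue computation, at $t$ and $t/a$ (and by continuity if $a=1$), gives
\[
\tilde\Lambda^2\|\tilde y_0\|^2=\frac C{2\pi i}\oint_{|\xi|=q}\frac{\xi\,d\xi}{(1-\xi)(\xi-t)(a-\xi)(a\xi-t)}=\frac{C(a+t)}{(1-t)(a-t)(a^2-t)} .
\]
Since $(a^2-t)/(a+t)>a-1=\epsilon$, it follows that
\[
\frac{\tilde\varphi_0}{\|\tilde y_0\|^2}=\frac{\tilde\Lambda}{\tilde\rho}\cdot\frac{a^2-t}{a+t}>\frac{\epsilon\tilde\Lambda}{2\tilde\rho}.
\]
By \eqref{eq:phif} with tildes, $f_0>\|g_0\|^2/(2\tilde\rho)>\|g_0\|^2/(2\rho)$. By \eqref{eq:phif} without tildes,
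\begin{equation}\label{eq:pos}
\varphi_0>\frac{\epsilon\Lambda}{2\rho}\|y_0\|^2\ge0 .
\end{equation}
Note also that $y_0=(\xi+b)/\Lambda\neq0$.

\paragraph{Step 2: reduction to finite dimension.}
Since $\Lambda>\tilde\Lambda$ and $p_0\ne0$, definition \eqref{eq:Q} gives $Q_{n0}\ge\tilde Q_{n0}\ge0$ and $Q_{*0}>0$. By \eqref{eq:shift},
\begin{equation}\label{eq:tail}
Q_{n0}\ge\varphi_0q^{2n}-\|p_0\|\|y_0\|q^n+Q_{*0}.
\end{equation}
Because $\varphi_0$ and $Q_{*0}$ are positive, there is $n_0\ge1$ such that the right side is positive whenever $|n|>n_0$.

By Carath\'eodory's theorem, some finitely supported probability measure on the circle has the same moments $\int\xi^n\,d\nu$ for $|n|\le n_0+1$. Replace $\nu$ by this measure, and keep the formulas \eqref{eq:data} and the number $f_0$. The space is now finite-dimensional.

The norms of $w_0,g_0,p_0,y_0$ are unchanged, and so are $\varphi_0$, $Q_{*0}$, and $Q_{n0}$ for $|n|\le n_0$. Inequality \eqref{eq:tail} still holds and covers $|n|>n_0$. Thus \eqref{eq:ebeq} and \eqref{eq:pos} persist, and $Q_{ij}\ge0$ and $Q_{*j}\ge0$ for all $i,j\in\mathbb Z$.

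\paragraph{Step 3: the function.}
Put $\theta=2\varphi_0/\|y_0\|^2$ and define
\begin{align*}
\varphi(y)&=\max\Big\{\tfrac\theta2\|y\|^2,\ \sup_{j\ge0}\big[\varphi_j+\ip{p_j}{y-y_j}\big]\Big\},\\
f(w)&=\min_y\Big\{\varphi(y)+\tfrac\Lambda2\|w-y\|^2\Big\}-\tfrac\epsilon2\|w\|^2 .
\end{align*}
The data with $j\ge0$ are bounded, so $\varphi$ is finite and convex. Its Moreau envelope is convex and $\Lambda$-smooth. Hence $f$ satisfies Assumption~\ref{as:curv}.

By \eqref{eq:Qphi} and Step 2, we have $\varphi(0)=0$, $\varphi(y_k)=\varphi_k$ and $p_k\in\partial\varphi(y_k)$ for $k\ge0$. Since $w_k=y_k+p_k/\Lambda$, the minimum defining $f(w_k)$ is attained at $y_k$. Therefore $\nabla f(w_k)=p_k-\epsilon w_k=g_k$, and $(w_k)_{k\ge0}$ is the trajectory of \eqref{eq:gd}.

Finally, $f(0)=0$ and
\[
f(w)\ge\frac12\Big(\frac{\theta\Lambda}{\theta+\Lambda}-\epsilon\Big)\|w\|^2 .
\]
The coefficient is positive because $\theta\rho>\epsilon\Lambda$ by \eqref{eq:pos}. So $0$ is the unique minimizer. By \eqref{eq:ebeq}, $\|g_k\|=m\|w_k\|$ for all $k$, which is Assumption~\ref{as:eb}. As $\|w_k\|^2=t^k$, the proof is complete. \qed

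\subsection{Proof of Corollary~\ref{cor:simple}}

(i) Put $e=\eta\epsilon$. For $b=0$, equation \eqref{eq:tau} reads
\[
\frac s{m^2}=1+\frac{2(1-s)}{s+e}=\frac{2+e-s}{s+e}.
\]
If $s\le e$, the right side is at least $1/e$, so $s\ge m^2/e$. If $s>e$, it is at least $1+(1-s)/s=1/s$, so $s\ge m$.

(ii) Scale so that $\rho=1$, and let $\eta<1$, so that $b<0$. By \eqref{eq:tau}, the number $s=1-\tau(a,b,m)\in(0,1-b^2]$ satisfies
\[
\frac s{\mu^2}=\eta(2-\eta)+\frac a{a-b}\cdot\frac{2\eta(1-b^2-s)}{\eta\epsilon+s}\le1+\frac{2(1-s)}{\epsilon+s}.
\]
The leftmost expression increases in $s$ and the rightmost decreases. They are equal at the value of $s$ belonging to $\eta=1$. Hence $\tau(a,b,m)$ is at least the rate at $\eta=1$, and Theorem~\ref{thm:tight} finishes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:acc}: Regularized Case}

The function $\Psi_t$ is $\ell$-strongly convex. Its smooth part is convex, and its gradient has Lipschitz constant $\rho+2\ell\le5\rho$. Let $\hat w$ minimize $\Psi_t$, and put $d_t=\|w^{t+1}-w^t\|$.

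Lemma~\ref{lem:inner} gives $\|e^{t+1}\|\le\frac\ell4\|w^t-\hat w\|$. By strong convexity, $\|w^{t+1}-\hat w\|\le\frac14\|w^t-\hat w\|$, so $d_t\ge\frac34\|w^t-\hat w\|$. Consequently
\[
\|e^{t+1}\|\le\frac{\ell d_t}3,\qquad\|v^{t+1}\|\le\frac{7\ell d_t}3,\qquad\Psi_t(w^{t+1})-\min\Psi_t\le\frac{\|e^{t+1}\|^2}{2\ell}\le\frac{\ell d_t^2}{18}.
\]
Write $\Delta_t=\cL(w^t)-\min\cL$. Bound $\min\Psi_t$ by the value of $\Psi_t$ at $w^t$, and by its value at a point of $S$ nearest to $w^t$. Since $\frac{17}{18}\cdot\frac9{49}\ge\frac16$, we get
\[
\Delta_{t+1}+\frac{\|v^{t+1}\|^2}{6\ell}\le\min\{\Delta_t,\ \ell\,r(w^t)^2\}.
\]
Let $P=\lceil24\ell^2/\mu^2\rceil$ and $t\le T-P$. Using the second bound at time $t$ and the first at later times gives
\[
\sum_{j=t+1}^{t+P}\|v^j\|^2\le6\ell^2r(w^t)^2 .
\]
So some $j\in(t,t+P]$ satisfies $\mu\,r(w^j)\le\|v^j\|\le\mu\,r(w^t)/2$. Repeating this $\lceil\log_2(1/\delta)\rceil$ times from $t=0$ yields an index $j\le T$ with $\|v^j\|\le\delta\mu\,r(w^0)$. The subgradient attached to $\bar w$ is no larger, so $r(\bar w)\le\delta\,r(w^0)$. The cost is $O(KT)$, which is the stated bound. \qed

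\subsection{Proof of Theorem~\ref{thm:lower}: Lower Bound}

Set
\[
M=\max\Big\{1,\frac\epsilon{160\mu}\Big\},\qquad n=\sqrt{\frac\rho{40M\mu}}\ge2,
\]
and
\[
\alpha=1-\frac1n,\qquad\zeta=1-\frac1{nM^2},\qquad\omega=\frac\alpha{(1-\alpha)^2}=n(n-1),\qquad\chi=1-\frac{\omega(1-\zeta)^2}\zeta .
\]
Then $\frac12\le\alpha\le\zeta<1$ and $0\le\chi<1$, with $\chi=0$ if $M=1$. Since $M\ge(\epsilon+\mu)/(161\mu)$, a small absolute $c_0$ ensures that $N<\frac12nM^2\log(1/\delta)$. Hence $\zeta^N\ge e^{-2N/(nM^2)}>\delta$.

Let $s=(\zeta,\zeta^2,\dots,\zeta^d)$ and $I_k=\{k+1,\dots,d-k\}$. As $d\to\infty$, the ratio $\|s_{I_N}\|/\|s\|$ tends to $\zeta^N$. Fix $d>2N+2$ such that
\begin{equation}\label{eq:mass}
\|s_{I_N}\|>\delta\|s\| .
\end{equation}
We will then choose a small threshold $c$, a large radius $R$, and a large ambient dimension $D$, in this order. Implied constants may depend on earlier choices but not on later ones.

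\paragraph{Step 1: a chain with a global error bound.}
Let $A=I+\omega\operatorname{tridiag}(-1,2,-1)\in\R^{d\times d}$. Then $A\succeq I$, and $(As)_i=\chi s_i$ for $1<i<d$. Fix a smooth function $\beta$ with $0\le\beta'\le9$ that equals $0$ on $(-\infty,\frac34]$ and $1$ on $[\frac78,\infty)$. Let $B$ be its primitive with $B(0)=0$, and define
\[
F_0(w)=\tfrac12\ip w{Aw}-\chi\sum_{i=1}^ds_i^2B(w_i/s_i).
\]

\begin{lemma}\label{lem:green}
For all $w\in\R^d$, $\|w\|\le9M\|\nabla F_0(w)\|$.
\end{lemma}

\begin{proof}
The matrix $A$ is strictly diagonally dominant, with positive diagonal and nonpositive off-diagonal entries. So $A^{-1}$ is entrywise nonnegative. For fixed $j$, the vector $u_i=\alpha^{|i-j|}$ satisfies $Au\ge\frac{1+\alpha}{1-\alpha}e_j$ entrywise, with equality except in the first and last rows. Therefore
\begin{equation}\label{eq:green}
0\le(A^{-1})_{ij}\le\frac{1-\alpha}{1+\alpha}\,\alpha^{|i-j|},\qquad\|A^{-1}e_j\|^2\le(A^{-1})_{jj}\le\frac2{3n}.
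\end{equation}

Write $g=\nabla F_0(w)=Aw-v$, where $v_i=\chi s_i\beta(w_i/s_i)\in[0,s_i]$. Then $w=A^{-1}g+A^{-1}v$, so $\|w\|\le\|g\|+\|v\|$. If $v=0$ we are done. Otherwise let $j$ be the first index with $v_j\ne0$. Then $w_j>\frac34s_j$, whereas \eqref{eq:green} gives
\[
(A^{-1}v)_j\le s_j\,\frac{1-\alpha}{1+\alpha}\sum_{i\ge j}\alpha^{i-j}\le\frac{s_j}{1+\alpha}\le\frac23s_j .
\]
It follows that $s_j/12\le(A^{-1}g)_j\le\sqrt{2/(3n)}\,\|g\|$, so $s_j^2\le96\|g\|^2/n$. Hence
\[
\|v\|^2\le\frac{s_j^2}{1-\zeta^2}\le\frac23nM^2s_j^2\le64M^2\|g\|^2 ,
\]
and $\|w\|\le(1+8M)\|g\|\le9M\|g\|$.
\end{proof}

\paragraph{Step 2: flattening the links.}
For $0<c<s_d/8$, let $\phi$ be a smooth even function with $0\le\phi''\le1$, such that $\phi=0$ on $[-2c,2c]$ and $\phi''=1$ outside $[-3c,3c]$. Then $|\phi'(x)-x|\le3c$. With the convention $y_0=y_{d+1}=0$, define
\[
H(y)=\omega\sum_{i=0}^d\phi(y_{i+1}-y_i)+\sum_{i=1}^d\Big[(As)_iy_i-\chi s_i^2B(1+y_i/s_i)\Big],\qquad F_1(y)=\tfrac12\|y\|^2+H(y).
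\]
We have $-9\chi I\preceq\nabla^2H\preceq4\omega I$. If $\phi(x)$ were $x^2/2$, then $F_1(y)$ would equal $F_0(s+y)$ up to a constant. So $\nabla F_1(y)=\nabla F_0(s+y)+O(c)$, uniformly in $y$.

At $y=-s$, all differences $y_{i+1}-y_i$ are nonzero and all arguments of $B$ vanish. Hence there is a ball around $-s$, independent of $c$, on which $\nabla^2F_1=A$ for all small $c$. On this ball $\nabla F_1(y)=A(y-y^*)$ for a point $y^*=-s+O(c)$. Outside the ball, Lemma~\ref{lem:green} gives $\|\nabla F_1(y)\|\ge\|y+s\|/(9M)-O(c)$. So for small $c$,
\begin{equation}\label{eq:ebF1}
\|\nabla F_1(y)\|\ge\frac{\|y-y^*\|}{10M}\qquad\text{for all }y .
\end{equation}
By \eqref{eq:mass}, we may fix $c$ so small that in addition
\begin{equation}\label{eq:far}
|y_i|<c\ \text{ for all }i\in I_N\quad\Longrightarrow\quad\|y-y^*\|>\delta\|y^*\| .
\end{equation}

Let $H_k$ be obtained from $H$ by replacing each summand that involves a coordinate in $I_{k+1}$ with its value at $y=0$. Thus $H_k$ does not depend on those coordinates. We claim that
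\begin{equation}\label{eq:chain}
H=H_k\quad\text{on the open set }\{y:\ |y_i|<c\text{ for all }i\in I_k\}.
\end{equation}
Indeed, let $i\in I_{k+1}$. Then $i-1,i,i+1\in I_k$, so both links at $i$ vanish on this set. The $i$th bracket is constant there, because $(As)_i=\chi s_i$ and $\beta(1+y_i/s_i)=1$.

\paragraph{Step 3: embedding.}
Fix a smooth $\vartheta:\R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. On $\R^D$ put $\psi(x)=\vartheta(\log\|x\|/\log R)$, with $\psi(0)=1$. Then $\psi=1$ for $\|x\|\le R$, $\psi=0$ for $\|x\|\ge R^2$, and
\[
\|x\|\,\|\nabla\psi(x)\|+\|x\|^2\|\nabla^2\psi(x)\|=O(1/\log R).
\]
For $U\in\R^{D\times d}$ with orthonormal columns $u_i$, define
\[
F_U(x)=\tfrac12\|x\|^2+\psi(x)H(U^\top x),\qquad x^*=Uy^* .
\]
We have $H(y)=O(1+\|y\|^2)$ and $\nabla H(y)=O(1+\|y\|)$. Hence, in operator norm,
\[
\nabla^2F_U(x)=I+\psi(x)\,U\nabla^2H(U^\top x)U^\top+O(1/\log R).
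\]
For large $R$ this gives $-9\chi I\preceq\nabla^2F_U\preceq(2+4\omega)I\preceq4n^2I$.

Next we check that
\begin{equation}\label{eq:ebFU}
\|\nabla F_U(x)\|\ge\frac{\|x-x^*\|}{10M}\qquad\text{for all }x .
\end{equation}
For $\|x\|<R$ we have $F_U(x)=F_1(U^\top x)+\frac12\|x-UU^\top x\|^2$, so \eqref{eq:ebF1} applies. For $\|x\|\ge R$, note that $\ip{\nabla H(y)}y\ge-O(\|y\|)$: the links contribute nonnegative terms, and the brackets have bounded derivatives. So for large $R$,
\[
\ip{\nabla F_U(x)}x\ge\|x\|^2-O(\|x\|)-O(\|x\|^2/\log R)\ge\tfrac12\|x\|^2 .
\]
Taking also $R\ge2\|y^*\|$, we get $\|\nabla F_U(x)\|\ge\|x\|/2\ge\|x-x^*\|/4$. This proves \eqref{eq:ebFU}.

The function $F_U$ is coercive, and by \eqref{eq:ebFU} it has no critical point other than $x^*$. So $x^*$ is its unique minimizer. The function $f=10M\mu F_U$ obeys the global error bound with constant $\mu$, and its Hessian lies between $-90M\mu\chi I$ and $\rho I$. Finally, $90M\mu\chi\le\epsilon$, because either $\chi=0$ or $M=\epsilon/(160\mu)$. Thus $f$ has the required properties for every $U$.

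\paragraph{Step 4: a random rotation.}
Draw $U$ uniformly, and fix the random seed of the algorithm. Consider a modified run in which query $x^k$, for $k=0,\dots,N-1$, is answered using $H_k$ in place of $H$. Call its output $x^N$.

By induction, $x^k$ depends only on the columns $u_i$ with $i\notin I_k$. Given those columns, each $u_i$ with $i\in I_k$ is uniform on the unit sphere of a subspace of dimension at least $D-d$. Chebyshev's inequality gives
\[
\Pr\big(\|x^k\|\le R^2\text{ and }|\ip{u_i}{x^k}|\ge c\big)\le\frac{R^4}{c^2(D-d)}\qquad(0\le k\le N,\ i\in I_k).
\]
For large $D$, with probability at least $1/2$, none of these at most $(N+1)d$ events occurs.

In that case the modified function agrees with $f$ near every query. This follows from \eqref{eq:chain} when $\|x^k\|\le R^2$, and from $\psi=0$ when $\|x^k\|>R^2$. So the modified run coincides with the true run on $f$.

If $\|x^N\|\le R^2$, then \eqref{eq:far} gives $\|x^N-x^*\|\ge\|U^\top x^N-y^*\|>\delta\|x^*\|$. If $\|x^N\|>R^2$, then $\|x^N-x^*\|>\|x^*\|$. Thus the algorithm fails with probability at least $1/2$ over $U$ and the seed. By averaging, it fails with probability at least $1/2$ for some fixed $U$. \qed

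\end{document}
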